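\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\pspan}{pspan}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
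\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}

\begin{document}

\title{A short proof of the echelon characterization\\
of positive spanning sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix is a positive spanning set (PSS) of $\R^n$ when every vector of $\R^n$
is a nonnegative combination of its columns. Cornaz, Kerleau and Royer
characterized PSSs by an echelon form, which they build inductively, one circuit
at a time. In this paper, we obtain that form in one step, by applying
Carath\'eodory's theorem to a single vector and sorting the rows of the
resulting matrix. Their theorem also gives a form for nonzero matrices that are
not PSSs, when $n\ge 2$. We show that this second part is false as stated. We
prove it unchanged for matrices in which no column is a nonnegative combination
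of the others, and we prove it without this restriction once zero columns are
allowed in the acyclic block of the form.
\end{abstract}

\paragraph{Keywords}
Positive spanning sets; Positive bases; Ear decomposition;
Carath\'eodory's theorem; Lexicographic perturbation.

\paragraph{2020 Mathematics Subject Classification}
15A21; 15A39; 52A35.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

The columns of a matrix span $\R^n$ exactly when a change of basis makes an
identity block appear among them. It is natural to look for a similar
certificate for positive spanning sets, or PSSs, whose columns generate $\R^n$
with nonnegative coefficients~\cite{Davis}.

Cornaz, Kerleau and Royer~\cite[Theorem 4.1]{CKR} found one. They proved that a
matrix is a PSS if and only if a change of basis, together with a permutation
and a positive scaling of the columns, turns it into $\mat{\mI_n&\mN&\mX}$,
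where $\mN$ has a staircase of entries equal to $-1$ with zeros below. This is
their IN form, and they state a companion INA form for matrices that are not
PSSs. Their proof is modeled on the ear decomposition of strongly connected
digraphs. It first develops acyclic and circuit matrices with the help of
Gordan's lemma, and then runs an induction in which a circuit is extracted, the
quotient is decomposed, and the blocks are reassembled. A close predecessor of
the IN form is Reay's partition of a positive basis into blocks whose successive
unions positively span nested subspaces~\cite{Reay}, see also~\cite{Barany}.

In this paper, we give a proof that needs no induction, no circuits and no
theorem of the alternative. The point is to read $\mN$ by rows rather than by
columns: up to scaling and sorting, the staircase only says that \emph{the first
nonzero entry of each row is negative}. If the columns of a PSS are
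$\vc_1,\dots,\vc_m$ and $t>0$ is small, this sign pattern appears in any basis
of columns whose positive span contains
\[
    -(t\,\vc_1+t^2\vc_2+\dots+t^m\vc_m),
\]
and Carath\'eodory's theorem supplies such a basis. This proves the IN
characterization exactly as stated in~\cite{CKR}.

The INA characterization, which concerns nonzero matrices with $n\ge2$, is false
as stated, because the INA form may leave no room for redundant columns
(Example~\ref{ex:counter}). We prove it unchanged for matrices without redundant
columns. We also prove it for all nonzero matrices with $n\ge 2$ after one
amendment, namely that zero columns are allowed in the acyclic block.

Our tools are classical. Weighting by powers of a small parameter is the
lexicographic perturbation of linear programming~\cite{Charnes,DOW}. Applying
Carath\'eodory's theorem to the opposite of a positive combination of columns is
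a known way of proving Steinitz's theorem, see~\cite[Section 2]{BaranyQi}. Wets
and Witzgall~\cite{WW67,WW68} studied minimal generating sets, lineality spaces
and faces of cones through simplex tableaux, and a sign condition of the above
type enters the definition of the fully optimal bases of Gioan and Las
Vergnas~\cite{GLV}. We therefore claim no priority for the sign criterion
itself. Our contribution is the short route it provides to the theorem
of~\cite{CKR}, together with the correction of its second part.

Section~\ref{sec:pss} recalls the definitions and proves the sign criterion.
The IN and INA forms are derived in Section~\ref{sec:forms}.
Section~\ref{sec:apps} reads off the usual consequences for positive bases.

\paragraph{Notations}
Vectors and matrices are written in bold, and inequalities between them hold
entrywise. The identity matrix of order $n\ge 1$ is
$\mI_n=\mat{\ve_1&\cdots&\ve_n}$, and $\zero$ is a zero vector or block of the
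appropriate size. The columns of $\mM\in\R^{n\times m}$ are
$\vc_1,\dots,\vc_m$. A block of a matrix may have no columns, and an empty sum
is zero. The \emph{leading entry} of a nonzero row is its leftmost nonzero
entry. A \emph{column basis} of $\mM$ is a nonsingular $n\times n$ matrix made
of columns of $\mM$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Positive spanning sets}
\label{sec:pss}

We first fix the terminology, then show that the positive spanning property can
be read from the signs of $n$ leading entries.

\subsection{Definitions and Carath\'eodory's theorem}

\begin{definition}[Positive spanning set]
The \emph{positive span} of $\mM\in\R^{n\times m}$ is
$\pspan(\mM)=\{\mM\vx : \vx\ge\zero\}$, and $\mM$ is a \emph{PSS} of $\R^n$ if
$\pspan(\mM)=\R^n$. A column is \emph{redundant} if it is a nonnegative
combination of the other columns. A matrix with no redundant column is
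\emph{irredundant}.
\end{definition}

\begin{definition}[Structural equivalence {\cite[Definition 3.2]{CKR}}]
We write $\mM\equiv\mM'$, and call the two matrices \emph{structurally
equivalent}, if $\mM'$ is obtained from $\mM$ by multiplying on the left by a
nonsingular matrix, permuting the columns, and multiplying the columns by
positive scalars.
\end{definition}

Being a PSS and being irredundant are both invariant under this equivalence
relation. The only fact from convexity that we need is the conic form of
Carath\'eodory's theorem, which we recall with its standard proof.

\begin{lemma}[Carath\'eodory]
\label{lem:cara}
If $\mM$ is a PSS of $\R^n$ and $\vv\in\R^n$, then $\mB^{-1}\vv\ge\zero$ for
some column basis $\mB$ of $\mM$.
\end{lemma}
\begin{proof}
Take $\vx\ge\zero$ of smallest support with $\mM\vx=\vv$. If the columns in this
support were dependent, some $\vy$ supported on them would satisfy
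$\mM\vy=\zero$ and have a positive entry. With $\lambda=\min\{x_j/y_j: y_j>0\}$,
the vector $\vx-\lambda\vy$ would be a nonnegative solution of smaller support.
These columns are thus independent. As $\mM$ has rank $n$, they extend to a
column basis $\mB$, and $\vv\in\pspan(\mB)$.
\end{proof}

\subsection{A lexicographic certificate}

The next proposition is the key step of our argument.

\begin{proposition}
\label{prop:lex}
A matrix $\mM\in\R^{n\times m}$ is a PSS of $\R^n$ if and only if it has a
column basis $\mB$ such that every row of $\mB^{-1}\mM$ has a negative leading
entry.
\end{proposition}
\begin{proof}
For a nonzero row $(r_1,\dots,r_m)$, the number $r_1t+r_2t^2+\dots+r_mt^m$ has
the sign of the leading entry for all small enough $t>0$. There are finitely
many column bases $\mB$, and no matrix $\mB^{-1}\mM$ has a zero row, since it
contains the columns of $\mI_n$. We can therefore fix one $t>0$ that suits all
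rows of all these matrices. Let $\vw=t\,\vc_1+t^2\vc_2+\dots+t^m\vc_m$. Then,
for every column basis $\mB$ and every $i$,
\begin{equation}
\label{eq:sign}
    [\mB^{-1}\vw]_i \text{ has the sign of the leading entry of row $i$ of }
    \mB^{-1}\mM .
\end{equation}

If $\mM$ is a PSS, Lemma~\ref{lem:cara} applied to $-\vw$ gives a column basis
$\mB$ with $\mB^{-1}\vw\le\zero$. By~\eqref{eq:sign}, all leading entries of
$\mB^{-1}\mM$ are negative.

Conversely, if all leading entries of $\mB^{-1}\mM$ are negative, then
$\mB^{-1}\vw<\zero$ by~\eqref{eq:sign}. Given $\vv\in\R^n$, the vector
$\vu=\mB^{-1}(\vv-\lambda\vw)$ is nonnegative for large $\lambda>0$, so
$\vv=\mB\vu+\lambda\vw\in\pspan(\mM)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Echelon decomposition of positive spanning sets}
\label{sec:forms}

We now recall the two forms introduced in~\cite[Definitions 4.1, 4.3
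and~4.4]{CKR}, explain why the second one must be amended, and prove the main
theorem.

\subsection{IN and INA matrices}

\begin{definition}[Negative row echelon matrix]
\label{def:nem}
A matrix $\mN\in\R^{n\times k}$ with $1\le k\le n$ is a \emph{negative row
echelon matrix} (NEM) if there are integers $1=z_0<z_1<\dots<z_k=n+1$ such that,
in each column $j$,
\[
    \mN_{i,j}=-1 \quad\text{for } z_{j-1}\le i<z_j,
    \qquad
    \mN_{i,j}=0 \quad\text{for } i\ge z_j .
\]
\end{definition}

Read by rows, these conditions say that for $z_{j-1}\le i<z_j$, row $i$ starts
with $j-1$ zeros followed by $-1$. Hence a matrix is a NEM if and only if
\begin{equation}
\label{eq:rows}
\parbox{0.82\textwidth}{every row has leading entry $-1$, the rows are sorted by
nondecreasing position of that entry, and every column contains a leading
entry.}
\end{equation}

\begin{definition}[Acyclic, IN and INA matrices]
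\label{def:forms}
A matrix $\mA$ is \emph{acyclic} if $\mA\vx=\zero$ and $\vx\ge\zero$ imply
$\vx=\zero$. A matrix with no columns is acyclic.
\begin{enumerate}[(i)]
\item An \emph{IN matrix} is a matrix $\mat{\mI_n&\mN&\mX}$, where $\mN$ is a
NEM and $\mX$ is arbitrary.
\item An \emph{INA matrix} is a matrix with $n$ rows of the form
\begin{equation}
\label{eq:ina}
    \mat{\mI_\ell&\mN&\mX\\ \zero&\zero&\mA},
\end{equation}
where $1\le\ell<n$ and $0\le k\le\ell$, the block $\mN\in\R^{\ell\times k}$ is a
NEM if $k>0$, $\mX$ is arbitrary, and $\mA$ is acyclic.
\item A \emph{weak INA matrix} is defined in the same way, except that only the
submatrix of nonzero columns of $\mA$ has to be acyclic.
\end{enumerate}
\end{definition}

Item (i) is what~\cite{CKR} calls an IN matrix with $\ell=n$ and $k>0$, the only
case that occurs in their theorem. Item (iii) is not in~\cite{CKR}, where it is
asserted that every nonzero matrix with $n\ge2$ that is not a PSS is
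structurally equivalent to an INA matrix. The next example shows that this
assertion fails.

\begin{example}[Non-PSSs with no INA form]
\label{ex:counter}
Since $\mA$ is acyclic, a nonnegative null vector of an INA matrix is supported
on the first $\ell+k$ columns. It thus has at most $2(n-1)$ positive entries,
and this bound is inherited by structurally equivalent matrices. For $n=2$, the
matrix
\[
    \mat{1&-1&-1&0\\ 0&0&0&1}
\]
is not a PSS, yet its null vector $(2,1,1,0)^\top$ violates the bound. Allowing
$\ell=0$ in~\eqref{eq:ina} would not help. Neither would forbidding parallel
columns, as shown by the five vertices of a regular pentagon centered at the
origin of $\R^3$.
\end{example}

\subsection{The characterization}

Statement (i) below is~\cite[Theorem 4.1(i)]{CKR}, with $n=1$ included.
Statement (ii) is~\cite[Theorem 4.1(ii)]{CKR} for irredundant matrices, and
statement (iii) is its corrected version for general matrices.

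\begin{theorem}
\label{th:main}
Let $\mM\in\R^{n\times m}$ be a nonzero matrix.
\begin{enumerate}[(i)]
\item $\mM$ is a PSS of $\R^n$ if and only if it is structurally equivalent to
an IN matrix.
\item If $n\ge2$ and $\mM$ is irredundant, then $\mM$ is not a PSS of $\R^n$ if
and only if it is structurally equivalent to an INA matrix.
\item If $n\ge2$, then $\mM$ is not a PSS of $\R^n$ if and only if it is
structurally equivalent to a weak INA matrix.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $\mM$ be a PSS and let $\mB$ be given by Proposition~\ref{prop:lex}. Divide
each row of $\mB^{-1}\mM$ by the absolute value of its leading entry, and sort
the rows by the position of that entry. By~\eqref{eq:rows}, the columns that
contain a leading entry, kept in their order, form a NEM $\mN$. The columns
coming from $\mB$ are now positive multiples of $\ve_1,\dots,\ve_n$ in some
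order. Having no negative entry, they are not among those of $\mN$. Rescaling
them and permuting the columns gives $\mat{\mI_n&\mN&\mX}$.

Conversely, if $\mN$ is a NEM, then $\mat{\mN&\mI_n&\mX}$ is a PSS by
Proposition~\ref{prop:lex} with $\mB=\mI_n$, and so is every matrix structurally
equivalent to it.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
If a weak INA matrix were a PSS, the nonzero columns of $\mA$ would positively
span $\R^{n-\ell}\neq\{\zero\}$. Adding nonnegative representations of a nonzero
vector and of its opposite would then contradict their acyclicity. This proves
both reverse implications. From now on, $\mM$ is not a PSS.

\medskip\noindent\textbf{Forward implication in (ii).}
The set $\LL=\pspan(\mM)\cap(-\pspan(\mM))$ is a proper linear subspace of
$\R^n$. It satisfies
\begin{equation}
\label{eq:face}
    \vx\ge\zero,\quad \mM\vx\in\LL,\quad x_j>0
    \qquad\Longrightarrow\qquad \vc_j\in\LL,
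\end{equation}
because $-x_j\vc_j=-\mM\vx+\sum_{i\ne j}x_i\vc_i$ then lies in $\pspan(\mM)$.

Suppose first that $\ell=\dim\LL\ge1$. After changing basis and permuting
columns, we may assume that $\LL=\R^\ell\times\{\zero\}$ and
\[
    \mM=\mat{\mD&\mX\\ \zero&\mA},
\]
where the left block consists of exactly those columns that lie in $\LL$.
By~\eqref{eq:face}, a nonnegative combination of columns that lies in $\LL$ uses
only the left block. Hence $\mD$ is a PSS of $\R^\ell$ and $\mA$ is acyclic.
By (i), operations on the first $\ell$ rows and on the left columns turn $\mD$
into an IN matrix $\mat{\mI_\ell&\mN&\mY}$, and they leave the last $n-\ell$
rows unchanged. By (i) again, $\mat{\mI_\ell&\mN}$ is already a PSS of
$\R^\ell$, so irredundancy forces $\mY$ to be empty. We have reached an INA
matrix.

Suppose now that $\LL=\{\zero\}$. By irredundancy no column is zero, so $\mM$ is
acyclic by~\eqref{eq:face}. After changing basis, we may assume that
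$\vc_1=\ve_1$, that is,
\[
    \mM=\mat{1&\mX\\ \zero&\mA}.
\]
Let $\mA\vx=\zero$ with $\vx\ge\zero$. The combination of $\vc_2,\dots,\vc_m$
with coefficients $\vx$ then equals $\lambda\vc_1$ for some real $\lambda$, and
$\lambda\le0$ since $\vc_1$ is not redundant. Thus $(-\lambda,\vx)$ is a
nonnegative null vector of $\mM$, and $\vx=\zero$. So $\mA$ is acyclic, and
$\mM$ is an INA matrix with $\ell=1$ and $k=0$.

\medskip\noindent\textbf{Forward implication in (iii).}
Choose a minimal subfamily of columns with the same positive span as $\mM$. It
is nonzero and irredundant, so (ii) turns it into an INA matrix, with acyclic
block $\mA'$. Apply the same change of basis to the other columns and put them
last. As they are nonnegative combinations of the chosen columns, we obtain the
form~\eqref{eq:ina} with $\mA=\mA'\mZ$ for some matrix $\mZ\ge\zero$ (this means
$\mA=\zero$ if $\mA'$ has no columns). If $\mA\vx=\zero$ and $\vx\ge\zero$, then
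$\mZ\vx=\zero$ because $\mA'$ is acyclic. Whenever $x_j>0$, column $j$ of $\mZ$
is therefore zero, and so is column $j$ of $\mA$. Hence the nonzero columns of
$\mA$ form an acyclic matrix.
\end{proof}

\begin{remark}
The proof also identifies the parameters in (ii) and (iii). The space $\LL$ is
the largest linear subspace contained in $\pspan(\mM)$. We obtain $\ell=\dim\LL$
and $k>0$ if $\LL\ne\{\zero\}$, and $\ell=1$ and $k=0$ otherwise.
\end{remark}

\begin{example}[Computing an IN form]
For the matrix $\mM$ below, all matrices $\mB^{-1}\mM$ have entries in
$\{-1,0,1\}$, so $t=1/2$ is small enough. One finds
$-\vw=\frac38\vc_3+\frac{11}{16}\vc_4$, and we take $\mB=\mat{\vc_3&\vc_4}$:
\[
    \mM=\mat{1&0&-1&0\\ 0&1&1&-1},
    \qquad
    \mB^{-1}\mM=\mat{-1&0&1&0\\ -1&-1&0&1}.
\]
Both leading entries are in the first column, which is $\mN$. The second column
is $\mX$, and the last two form $\mI_2$.
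\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications to positive bases}
\label{sec:apps}

A \emph{positive basis} of $\R^n$ is an irredundant PSS of $\R^n$. Although our
proof never adds one ear at a time, the nested subspaces of~\cite{Reay,CKR} can
be read from its output, along with the classical bounds on the size of a
positive basis~\cite{Davis}.

\begin{corollary}
Every positive basis of $\R^n$ is structurally equivalent to $\mat{\mI_n&\mN}$
for some NEM $\mN\in\R^{n\times k}$, and thus has between $n+1$ and $2n$
columns. Moreover, let $1\le j\le k$ and $d=z_j-1$, with $z_j$ as in
Definition~\ref{def:nem}. Then $\ve_1,\dots,\ve_d$ and the first $j$ columns of
$\mN$ positively span $\R^d\times\{\zero\}$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:main}(i) gives an IN form $\mat{\mI_n&\mN&\mX}$ and shows that
$\mat{\mI_n&\mN}$ is a PSS. By irredundancy $\mX$ is empty, and the bounds
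follow from $1\le k\le n$. The first $j$ columns of $\mN$ vanish below row $d$,
and their first $d$ rows form a NEM. The last claim thus follows from
Theorem~\ref{th:main}(i) in dimension $d$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conc}

The IN form of a PSS amounts to a basis in which every row starts with a
negative entry, and one application of Carath\'eodory's theorem produces such a
basis. For a nonzero matrix with $n\ge2$ that is not a PSS, splitting off the
largest subspace of the positive span leads to a weak INA form, and to an INA
form when no column is redundant.

Proposition~\ref{prop:lex} applies to every ordering of the columns, and
different orderings may produce different IN forms. It would be interesting to
understand which orderings make the block $\mN$ narrow, since these select small
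positive spanning subsets.

\end{document}
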